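# Too few of us saw it – A critical observation rate for deterministic norms of indirect reciprocity with rare private errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Refusing help to a wrongdoer is safe only if others also think that he did wrong. When everybody judges privately, such agreement depends on how many people witness each act. We determine how many are needed.

We study an infinite population with binary opinions and no self-images. Perception and cognitive errors are rare, and actions are executed without error. We call a strategy stable if it sustains almost full cooperation and strictly outperforms every rare challenger that has a deterministic third-order assessment rule.

For deterministic strategies we prove that there is a critical observation rate $\psi_c$, between 0.455 and 0.457. Below it, none is stable at any benefit-to-cost ratio. Above it, standing or simple standing is stable throughout an explicit interval of ratios. For every observation rate between zero and one we classify the stable deterministic strategies, apart from cases of equality. There are at most four.

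Probabilistic strategies cannot be stable either if the observation rate is at most 2/5. For deterministic strategies, a positive minimum rate persists under execution errors, provided that these are less than two thirds of all errors.

**Keywords:** cooperation, indirect reciprocity, private assessment, agreement, observation rate, evolutionary stability

## 1 Introduction

People help strangers, and part of the reason is that somebody may be watching. If you help me, a witness may think well of you and help you later. This mechanism is indirect reciprocity (Nowak and Sigmund, 1998). It also requires that you refuse me if I have behaved badly. But a witness who missed my offence will see only your refusal, and may turn against you.

Under public assessment the problem does not arise, since everybody holds the same opinions. For that setting, Ohtsuki and Iwasa (2004) searched all third-order norms and found the leading eight. The probability $\psi$ that an act is observed does not even affect their stability (Kim and Murase, 2025). Under private assessment, however, disagreements appear and spread (Hilbe et al., 2018).

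Exact results on private assessment mostly concern two extremes. With a solitary observer, stable strategies disappear once errors are present (Perret et al., 2021), and Murase and Hilbe (2024) proved that independent opinions rule out stable cooperation. With full observation, Fujimoto and Ohtsuki (2023) showed that simple standing can be stable among the sixteen second-order norms. It loses to unconditional cooperators at high benefit-to-cost ratios and to image scoring at low ones. They later tested the leading eight against unconditional players (Fujimoto and Ohtsuki, 2024).

Krellner and Han (2023) turned to the rates in between. They found that many strategies produce agreement above chance, and that this agreement fades gradually as $\psi$ falls. They predicted it with an approximate model of two reputation groups, intended as groundwork for an exhaustive evolutionary analysis. Murase and Hilbe (2024) translated agreement into a range of stable benefit-to-cost ratios, for mutants who act differently but judge as the residents do. Together these findings suggest that the stable range shrinks steadily and vanishes only at $\psi=0$.

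Here we carry out the exhaustive analysis for deterministic strategies in Krellner and Han's setting, with rare errors and without the two-group approximation. Once mutants may also judge differently, the stable range vanishes at $\psi_c\approx0.46$. Below this rate, the condemnations of an image scorer are shared by standing players more often than their own are. We then extend the impossibility result, on smaller ranges of $\psi$, to probabilistic strategies and to execution errors. Proofs are in the Supplementary Information (**SI**).

## 2 Methods

### 2.1 Strategies and opinion dynamics

A donor either cooperates ($C$), paying $c>0$ to give the recipient $b>c$, or defects ($D$). Each player considers each other player good ($G$) or bad ($B$). As in Krellner and Han (2023), nobody holds an opinion about himself.

A strategy has two parts.

- The *action rule* $(\sigma_G,\sigma_B)$ gives the probabilities of defecting against good and bad recipients.
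- The *assessment rule* applies when a player sees action $A$ towards a recipient whom he rates $j\in\{G,B\}$. He lowers a good opinion of the donor with probability $\lambda_{Aj}$, and raises a bad one with probability $\rho_{Aj}$.

A rule is *deterministic* if its probabilities are 0 or 1. There are 1024 deterministic strategies. They include the 324 of Krellner and Han, whose assessments $+1,0,-1$ correspond to $(\lambda,\rho)=(0,1),(0,0),(1,0)$. We list assessments in their order $CG,DG,CB,DB$, so that image scoring is $(1,-1,1,-1)$.

The action rules $(0,0)$, $(1,1)$ and $(0,1)$ are AllC, AllD and conditional cooperation. We identify each strategy with its mirror image, in which the labels $G$ and $B$ are exchanged.

Each player observes an interaction independently with probability $\psi\in(0,1)$. An observer misperceives the action with probability $\epsilon$, and reverses his resulting opinion with probability $\mu>0$. If $\bar A$ is the opposite action, the effective probabilities are

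$$\lambda^*_{Aj}=\mu+(1-2\mu)\big[(1-\epsilon)\lambda_{Aj}+\epsilon\lambda_{\bar Aj}\big],$$

and likewise $\rho^*_{Aj}$. Put $\lambda^*_A(y)=(1-y)\lambda^*_{AG}+y\lambda^*_{AB}$, and likewise $\rho^*_A(y)$.

Following Fujimoto and Ohtsuki (2022), we track the whole distribution of reputations. A player's *disrepute* $w$ is the fraction of the population that considers him bad. Draw a donor and a recipient independently, with disreputes $x$ and $y$. The donor defects with probability $\sigma(y)=(1-y)\sigma_G+y\sigma_B$. After action $A$, his disrepute is

$$T_A(x,y)=x+\psi\big[(1-x)\lambda^*_A(y)-x\rho^*_A(y)\big].\tag{1}$$

This is Krellner and Han's update for an infinite population, applied to an arbitrary distribution. A *stationary state* is a distribution that (1) preserves.

We write $u=\mathbb Ew$ and $v=\operatorname{Var}w$, and $q=\mathbb E\sigma(w)$ for the defection rate. The average reputation is $r=1-u$, and the agreement above chance is $2v$.

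### 2.2 Challengers and stability

A *challenger* is a rare mutant with any deterministic assessment rule and any action rule, possibly probabilistic. Primes mark his quantities.

Each resident now has a second disrepute $w'$, in the eyes of challengers. It is updated to $T'_A(x',y')$ after the same action $A$. A *joint state* is a stationary distribution of $(w,w')$ whose first marginal is the residents' state. Stationary and joint states exist by Schauder's theorem. We do not assume that they are unique.

The challenger defects with probability $q'=\mathbb E\sigma'(w')$. The probability that he defects while a resident observer considers the recipient bad is $J'=\mathbb E[\sigma'(w')w]$. Residents therefore see him in the situations $DB,DG,CB,CG$ with probabilities

$$J',\qquad q'-J',\qquad u-J',\qquad 1-u-q'+J'.$$

Average $\lambda^*$ and $\rho^*$ with these weights to obtain $\bar\lambda'$ and $\bar\rho'$, and put $s'=\bar\lambda'+\bar\rho'$. By (1), the challenger's mean disrepute among residents is $u'=\bar\lambda'/s'$. His payoff is $\pi'=b(1-\sigma(u'))-c(1-q')$. The residents' values $J,\bar\lambda,\bar\rho,s,\pi$ are obtained with $w'=w$ and $\sigma'=\sigma$.

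**Definition.** Fix $\psi$, $b/c$ and the ratio $\epsilon/\mu\ge0$. A strategy is *stable* if, along some sequence $\mu\to0$, it has stationary states with $q\to0$ in which $\pi'<\pi$ for every challenger other than itself and every joint state.

Whenever we prove stability, we prove it for all small $\mu$ and all stationary states.

### 2.3 Payoffs and agreement

AllC loses to AllD. For any other strategy with $q\to0$, we may assume by mirroring that $\sigma_G=0$ and $\sigma:=\sigma_B>0$. Define

$$g_{Aj}=(1-u)\lambda^*_{Aj}-u\rho^*_{Aj},\qquad \Delta=g_{DG}-g_{CG},\qquad \kappa=\Delta-(g_{DB}-g_{CB}).$$

The average of $g$ is $s'(u'-u)$ under the challenger's weights, and zero under the residents' weights. Subtracting the two gives

$$\pi'-\pi=c(q'-q)+\frac{b\sigma}{s'}\big[\kappa(J'-J)-\Delta(q'-q)\big].\tag{2}$$

This extends the payoff formula of Murase and Hilbe (2024) to third-order residents and to challengers with their own opinions.

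An unconditional challenger with $q'=q$ has $J'=J-\sigma v$, so stability requires $\kappa>0$. At a given defection rate, selection then favours whoever agrees best with the residents.

## 3 Results

Put $\theta=\psi/(2-\psi)$ and $t=1-c/b$. Consider the Markov chain on $[0,1]$ with the moves

$$w\mapsto\begin{cases}(1-\psi)w&\text{with probability }1-\psi,\\ \psi(1-w)&\text{with probability }\psi(1-w),\\ 0&\text{with probability }\psi w.\end{cases}\tag{3}$$

From any point it visits 0 within two steps with probability bounded away from zero. It therefore has a unique invariant distribution $\nu$, and $\nu$ is supported on $[0,\psi]$. Define

$$h=\int w\,d\nu,\qquad t_-=\frac{\theta(1-h)}{h}-1.\tag{4}$$

**Theorem 1 (critical observation rate).** *There is a number $\psi_c\in(0.455,0.457)$, independent of $\epsilon/\mu$, with the following properties.*

*(a) If $\psi<\psi_c$, no deterministic strategy is stable for any $b/c$. Indeed, along any sequence of its stationary states with $\mu\to0$ and $q\to0$, some challenger eventually earns strictly more.*

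*(b) If $\psi_c<\psi<1$, then $t_-<h$. Whenever $t_-<1-c/b<h$, standing or simple standing is stable.*

The quantities in (4) have a direct meaning. In a standing population, $\nu$ describes the disrepute of somebody whom I consider bad. So $h$ is the probability that another resident shares my verdict. It is the limit of $d^2$, where $d$ is Krellner and Han's agreement parameter.

A refusal saves me $c$, and costs me $b$ times the fraction of residents who think well of my victim. It therefore pays if my verdict is shared with probability above $t$. If $t>h$, refusals do not pay and AllC invades.

An image scorer condemns, in addition, the donors whose refusals standing excuses. Observers who missed the original offence condemn these donors too, and the additional verdicts turn out to be shared with probability $t_-$. If $t<t_-$, image scoring invades. Below $\psi_c$ we have $t_->h$, so one of the two invasions always succeeds.

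For example, at $\psi=0.25$ AllC invades when $b/c$ is above about 1.128, and image scoring when it is below about 1.134. At $\psi=0.5$ the stable range runs from about 1.266 to 1.275. At $\psi=0.75$ it runs from about 1.27 to 1.5.

The full classification involves the four conditional cooperators $(1,-1,i,j)$ with $i,j\in\{0,1\}$:

| $(i,j)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| name | staying | standing | L4 | simple standing |

Let $F$ be the unique continuous solution on $[0,1]$ of

$$F(w)=(1-\psi)F\big((1-\psi)w\big)+\psi w\big[1-F(\psi(1-w))\big].\tag{5}$$

Integrating both variables against $\nu$, define

$$F^C_i=\frac1{1-h}\iint(1-y)\,F\big(x-\psi x(1-y+iy)\big),$$

$$F^D_j=\frac1h\iint y\,F\big(x-j\psi xy+\psi(1-x)(1-y)\big).$$

**Theorem 2 (classification).** *Let $0<\psi<1$ and $\tau=t/(1+t)$. Every stable deterministic strategy is one of the four conditional cooperators $(1,-1,i,j)$. This strategy is stable if*

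$$t_-<t<h,\qquad(-1)^i(F^C_i-\tau)>0,\qquad(-1)^j(F^D_j-\tau)>0,\tag{6}$$

*and only if the corresponding weak inequalities hold. Its defection rate is asymptotic to $(\epsilon+\mu)/h$.*

Krellner and Han also proposed studying generous, probabilistic rules. At low observation rates these do not help, even if they are tuned to $\psi$ and $b/c$.

**Theorem 3 (probabilistic strategies).** *If $\psi\le2/5$, no strategy is stable for any $b/c$, whatever fixed probabilities its assessment and action rules use.*

Finally, an error of execution is visible to all observers at once, and so creates agreement. The obstruction survives a considerable share of such errors.

**Theorem 4 (execution errors).** *Suppose that intended cooperation fails with probability $\zeta$, and that $\varphi=\zeta/(\zeta+\epsilon+\mu)$ is fixed and less than $2/3$. Then there is $\psi_0>0$ such that for $\psi<\psi_0$ no deterministic strategy is stable for any $b/c$.*

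## 4 Discussion

Krellner and Han (2023) cautioned that results for solitary observers need not hold at other observation rates. For deterministic strategies with rare private errors, the absence of stable cooperation does hold, until almost half of the population witnesses each act. Standing produces agreement above chance throughout this range, so such agreement is not sufficient for stability.

The condition $t<h$ is the rare-error form of Murase and Hilbe's (2024) condition against AllC. The two decisive invaders are those that Fujimoto and Ohtsuki (2023) identified under full observation. Setting $\psi=1$ in (3) and (4) gives $h=1/2$ and $t_-=0$, which recovers their range $1<b/c<2$. What is new is that the two boundaries cross, and that no other deterministic strategy takes over when they do.

The crossing cannot be seen with two reputation groups. **SI** S5 shows that $t_-<h$ is equivalent to $m_2(1+h)>2h^2$, where $m_2=\int w^2d\nu$ measures agreement among three people. With rare errors, the two-group approximation gives $h=d^2$ and $m_2=d^3$. The inequality then reads $(1-d)^2>0$, and it would hold at every observation rate.

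Several questions remain open. We have not decided the cases of equality in (6), or whether probabilistic strategies can be stable between $2/5$ and $\psi_c$. Theorem 3 concerns strict stability and does not exclude neutral equilibria such as generous scoring (Schmid et al., 2021). Admitting more challengers, for example those with probabilistic assessment or longer memory, preserves our negative results but could narrow the positive ones.

Self-images, gossip, finite or mixed populations and large errors lie outside our model. If stable cooperation is found where few people witness each act, these are natural places to look for its cause.

# Supplementary Information

## S1 The limit of rare errors

Take a sequence of stationary states with $\mu\to0$ and $q\to0$. As in Section 2.3, let $\sigma_G=0<\sigma$, so that $u\to0$. Stationarity gives $(1-u)\bar\lambda=u\bar\rho$. Hence $\lambda_{CG}=0$ and $\mu,\epsilon=O(u)$. Abbreviate

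$$\lambda=\lambda_{DG},\quad\gamma=\lambda_{CB},\quad\delta=\lambda_{DB},\quad\rho=\rho_{CG},\quad z(w)=\lambda(1-w)+\delta w.$$

Then $\Delta\to\lambda$ and $\kappa\to\lambda+\gamma-\delta$. If $q'\to0$, also $s'\to\rho$.

Consider joint states with $\mathbb Ew'=O(u)$. These likewise require $\lambda'_{CG}=0$. Passing to subsequences, as we do throughout, we obtain limits $\hat\mu=\lim\mu/u$ and $\hat\epsilon=\lim\epsilon/u$, and measures defined for continuous $f$ by

$$\int f\,d\nu=\lim\frac{\mathbb E[wf(w)]}u,\qquad\int f\,d\nu'=\lim\frac{\mathbb E[w'f(w)]}u.$$

Let $m_n$ and $m'_n$ be their moments, and let $h=m_1$. S2 shows that this notation agrees with Section 3 for the strategies that matter there. Note that $\nu$ is a probability measure. Also $\nu-w\nu'\ge0$, because $w(1-w')\ge0$. Put $e=\hat\mu+\lambda\hat\epsilon$ and $e'=\hat\mu+\lambda'\hat\epsilon$.

**Lemma 1.** *For continuous $f$,*

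$$\begin{aligned}\int f\,d\nu'={}&(1-\psi\rho')\int f((1-\psi\rho)w)\,d\nu'+\psi e'f(0)\\&+\psi\sigma\int f(\psi z)\,\big[\lambda'\,d\nu+(\delta'-\lambda')w\,d\nu'\big]+\psi\gamma'\int(1-\sigma w)f(\psi\gamma w)\,d\nu'.\end{aligned}\tag{7}$$

*Proof.* With $T=T_A(x,y)$, stationarity says that

$$\mathbb E[w'f(w)]=\mathbb E\big[x'(1-\psi\rho'^*_A(y'))f(T)\big]+\psi\,\mathbb E\big[(1-x')\lambda'^*_A(y')f(T)\big].$$

Divide by $u$. In the first term, the weight $x'/u$ has bounded mean. The pair $(x,x')$ is independent of $(y,y',A)$, which tends in probability to $(0,0,C)$. This gives the first term of (7).

In the second term, the weight $\lambda'^*_A(y')/u$ has bounded mean, and the independent pair $(x,x')$ tends to $(0,0)$. Defection has probability $\sigma y$ and gives the third term of (7). Cooperation gives the second term when the recipient is rated $G$, and the fourth when he is rated $B$. ∎

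The lemma also applies to the residents themselves, with $\nu'=\nu$. Define

$$S=\sigma\!\int\! z\,d\nu,\qquad\Gamma=\gamma(1-\sigma h),\qquad Q_n=\int\big[\sigma z^n+\gamma^nw^{n-1}(1-\sigma w)\big]d\nu.$$

Taking $f=1$ and $f=w^{n-1}$ gives

$$\rho=e+S+\Gamma,\qquad\big(1-(1-\psi\rho)^n\big)m_{n-1}=\psi^nQ_n\quad(n\ge2).\tag{8}$$

**Lemma 2.** *If $\lambda=0$, some unconditional challenger eventually earns strictly more than the residents. If $\lambda>0$, then $\rho>0$ and $0<h\le\theta$.*

*Proof.* Let $\lambda=0$. If $\rho+\rho_{DG}>0$, a challenger who defects with probability $1/2$ has $u'\to0$. His payoff tends to $b-c/2>b-c$.

Otherwise all acts towards good recipients are ignored, and $\Delta=0$. If $\kappa\ge0$, AllD earns more by (2). If $\kappa<0$, then $v>0$. Indeed, if $w\equiv u$, both actions occur and leave $u$ fixed, which forces $\Delta=\kappa u$. So the unconditional challenger with $q'=q$ earns more.

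Now let $\lambda>0$. From (1),

$$T(1-T)\ge x(1-x)\big[1-\psi\lambda^*_A(y)-\psi\rho^*_A(y)\big]+\psi(1-\psi)(1-x)^2\lambda^*_A(y).$$

Take expectations and use $\bar\lambda=us$. This gives $\mathbb E[w(1-w)]\ge(1-\psi)u(1-u)^2$, so $h\le\psi<1$. Hence $S$ and $Q_2$ are positive, and by (8) so are $\rho$ and $h$. Finally, $Q_2\le S+\Gamma\le\rho$ gives $h\le\psi/(2-\psi\rho)\le\theta$. ∎

## S2 Why only four deterministic strategies remain

Let the resident be deterministic. By Lemma 2 we may assume $\sigma=\lambda=\rho=1$.

Suppose that $\gamma=1$. Then (8) gives $S\le h<1$, so $\delta=0$ and $Q_2=1-h=S$. But then $h=\theta S<S$, a contradiction. Thus $\gamma=0$.

If $\delta=1$, then (2) gives $(\pi'-\pi)/u\to b-c>0$ for AllC. So we may assume $\gamma=\delta=0$.

Now (8) gives $e=h$, that is, $u\sim(\epsilon+\mu)/h$. Moreover, (7) says precisely that $\nu$ is invariant for the chain (3). Equation (2) becomes

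$$\pi'-\pi=\frac{b\kappa}{s'}X,\qquad X=(J'-J)-t'(q'-u),\qquad t'=\frac{b\Delta-cs'}{b\kappa}.\tag{9}$$

Here $\kappa\to1$, and $t'\to t$ whenever $s'\to1$.

**Lemma 3.** *Let $t'\to t$ in the definition of $X$.*

*(a) For AllC, $X/u\to t-h$. For image scoring, $X/u\to h(t_--t)$.*

*(b) Let $t_-<t<h$. Every deterministic challenger eventually has $X<0$, except possibly conditional cooperators with $\mathbb Ew'=O(u)$, $\rho'=1$ and the same four values $\lambda_{Aj}$ as the resident.*

*Proof.* AllC has $q'=J'=0$, which gives its limit. If $q'/u\to\infty$, then eventually $X<0$, because $J'\le u$. This covers AllD. After mirroring, there remain conditional cooperators with $q'=\mathbb Ew'=O(u)$. For them,

$$X/u\to(m'_1-tm'_0)-(h-t).$$

Put $V=\lambda'(1-m'_1)+\delta'm'_1$. Equation (7) with $f=1$ and $f=w$ gives

$$(\rho'-\gamma')m'_0=e'+V-\gamma'm'_1,$$

$$(1+\rho'-\psi\rho')m'_1=\psi\int(1-w)\big[\lambda'(d\nu-w\,d\nu')+\delta'w\,d\nu'\big]\le\psi V.$$

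If $\lambda'=0$, then $m'_1\le\psi m'_1$. So $m'_1=0$, and the limit is at most $t-h$.

If $\lambda'=1$, then $m'_1\le\psi V\le\psi$, so $V>0$ and $m'_1<V$. The first equation then forces $\rho'=1$ and $\gamma'=0$. The case $\delta'=0$ is the stated exception. If $\delta'=1$, then $m'_0=1+h$ and $m'_1=\theta(1-h)$, so the limit is $h(t_--t)$. Image scoring belongs to this last case, since it has $\mathbb Ew'\le q+\epsilon+\mu$. ∎

By (a), AllC or image scoring earns strictly more unless $t_-\le t\le h$.

By (8), $h=\theta\int(1-w)^2d\nu\le\theta(1-h)$, so $h<1/2$. Thus $t\le h$ implies $b<2c$. If $\rho_{DG}=1$, then AllD has $u'\to1/2$ and earns $b/2>b-c$ in the limit. Hence $\rho_{DG}=0$. This leaves the four strategies $(1,-1,i,j)$, with $i=\rho_{CB}$ and $j=\rho_{DB}$.

## S3 Challengers who differ only in how they forgive

The exceptions in Lemma 3 tie with the resident at order $u$, so we need the next order. We allow some generality for use in S6.

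Let the resident have $\lambda=\rho=1$, $\gamma=0$ and $\delta\in\{0,1\}$. Let the challenger have the same four values $\lambda_{Aj}$, with $\rho'=1$ and $\mathbb Ew'=O(u)$. Put

$$\xi(f)=\mathbb E[(w'-w)f(w)],\qquad Lf(w)=(1-\psi)f((1-\psi)w)-(1-\delta)\sigma\psi w\,f(\psi(1-w)).$$

Let $T^0_A(x,y)$ be the resident's map (1) without errors. Integrating all variables against $\nu$, put

$$I_{CB}(f)=\iint(1-\sigma y)f(T^0_C),\qquad I_{DB}(f)=\sigma\iint yf(T^0_D),$$

$$I_{DG}(f)=\sigma\iint(1-y)f(T^0_D)+\hat\epsilon\int f((1-\psi)x).$$

**Lemma 4.** *The signed measure $\xi$ has total variation $O(u^2)$. It vanishes for small $\mu$ if the two assessment rules coincide. For continuous $f$,*

$$\frac{\xi(f-Lf)}{u^2}\to-\psi\sum_{Aj\in\{CB,DB,DG\}}(\rho'_{Aj}-\rho_{Aj})\,I_{Aj}(f).\tag{10}$$

*Proof.* Since $T_A$ is affine in each variable,

$$T'_A(x',y')-T_A(x,y)=(x'-x)\,\partial_1T_A(y)+(y'-y)\,\partial_2T_A(x')-\psi x'(\rho'^*_A-\rho^*_A)(y').$$

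Multiply by $f(T_A(x,y))$ and take expectations. Stationarity and independence give

$$\xi(f)-\xi(L_\mu f)=-\psi\,\mathbb E\big[x'(\rho'^*_A-\rho^*_A)(y')\,f(T_A(x,y))\big],\tag{11}$$

where

$$L_\mu f(w)=\mathbb E[\partial_1T_A(y)f(T_A(w,y))]+\mathbb E[\partial_2T_A(x')f(T_A(x,w))].$$

In each term, $A$ is drawn according to the second argument of $T_A$. All random disreputes tend to 0 in probability, so $L_\mu f\to Lf$ uniformly.

If $|f|\le1+w$, then uniformly in $f$ and $w$,

$$|L_\mu f(w)|\le(1-\psi)(1+(1-\psi)w)+\psi w(1+\psi(1-w))+o(1).$$

The main term falls short of $1+w$ by at least $\psi(1-w)+2\psi(1-\psi)w$, which is bounded away from zero. So $L$, and $L_\mu$ for small $\mu$, are uniform contractions in the norm $\sup|f|/(1+w)$.

The right side of (11) is $O(u^2)\sup|f|$, and it is zero if the rules coincide. This proves the first two claims. It also shows that $\nu'=\nu$, and that we may replace $L_\mu$ by $L$ at the cost of $o(u^2)$.

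It remains to divide the right side of (11) by $u^2$. The weight $x'/u$ gives $\nu(dx)$. The situations $CB$, $DB$ and $DG$ have weights $(1-\sigma y)y'$, $\sigma yy'$ and $\sigma y(1-y')$. Divided by $u$, these give $(1-\sigma y)\nu(dy)$, $\sigma y\,\nu(dy)$ and $\sigma(1-y)\nu(dy)$. The situation $CG$ has probability tending to 1, and $\rho'^*_{CG}-\rho^*_{CG}=(1-2\mu)\epsilon(\rho'_{DG}-\rho_{DG})$. This gives the last term of $I_{DG}$. ∎

## S4 Proof of the classification

Let the resident be $(1,-1,i,j)$.

**All stationary states are cooperative.** An observer perceives $CG$ with probability $\epsilon r+(1-2\epsilon)(r^2+v)$, and either $CG$ or $DG$ with probability $r$. In the other situations he never intends to lower his opinion. Since $g$ averages to zero, it follows that

$$(1-2\mu)(1-2\epsilon)v\le(2r-1)\big[\mu+(1-2\mu)\epsilon r\big].$$

Hence $u\le1/2$ and $v\to0$. If $u\to u_0>0$ along a subsequence, the point mass at $u_0$ would be stationary without errors. This is impossible, because cooperation occurs and $T^0_C(u_0,u_0)<u_0$. So $u\to0$.

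**The function $F$.** Equation (5) reads $F=LF+\psi w$. Since $L$ is a contraction, it has a unique solution, obtained by iteration from 0. If we write $F(w)=w\phi(w)$, the iteration replaces $\phi(w)$ by

$$(1-\psi)^2\phi((1-\psi)w)+\psi[1-F(\psi(1-w))].$$

This keeps $\phi$ nondecreasing, and after the first step $\psi(1-\theta)\le\phi\le1/(2-\psi)$. In particular, $F$ is strictly increasing.

Integrate (5) against $\nu$ and compare with the invariance of $\nu$ under (3). This gives $\int F(\psi(1-y))\,d\nu=h$. The functions $1-y$ and $\phi(\psi(1-y))$ are both nonincreasing. Chebyshev's integral inequality for the measure $(1-y)\nu(dy)$ therefore gives

$$\int(1-y)F(\psi(1-y))\,d\nu\ge\frac{h\int(1-y)^2d\nu}{1-h}=\frac{h^2}{\theta(1-h)}=\frac h{1+t_-}.\tag{12}$$

**The exceptional challengers.** Let $t_-\le t\le h$ and put $\Psi=(1+t)F-t$. Then $\Psi-L\Psi=\psi(w-t)$. The exceptional challengers have $X=\xi(w-t')$, so Lemma 4 gives

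$$X/u^2\to-\sum(\rho'_{Aj}-\rho_{Aj})I_{Aj}(\Psi).\tag{13}$$

By definition,

$$I_{CB}(\Psi)=(1-h)(1+t)(F^C_i-\tau),\qquad I_{DB}(\Psi)=h(1+t)(F^D_j-\tau).$$

We have $T^0_D(x,y)\ge\psi(1-y)$, $\Psi\ge-t$ and $\hat\epsilon\le h$. So (12) gives

$$I_{DG}(\Psi)\ge\frac{(1+t)h}{1+t_-}-t(1-h)-th\ge h-t.$$

Under (6), every entry in which the challenger differs from the resident thus contributes a negative term to (13).

**Sufficiency.** Assume (6). Since $\lambda_{AG}+\rho_{AG}=1$ for both actions, $s'\to1$ and $t'\to t$ uniformly over all challengers and joint states.

By Lemma 3 and (13), every deterministic challenger other than the resident eventually has $X<0$. This holds along any sequence of states and for any $t'\to t$, and hence uniformly. For the resident strategy itself, Lemmas 3 and 4 give $X\le0$.

Joint states do not depend on the challenger's action rule, and for fixed $t'$ the quantity $X$ is affine in that rule. Among the four deterministic action rules, at most one yields the resident strategy. So $X<0$ for all probabilistic action rules as well.

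**Necessity.** S2 gave $t_-\le t\le h$. Suppose that one of the other inequalities in (6) is strictly reversed, and let the challenger differ in the corresponding entry only. By (13), he earns more in any joint state with $\mathbb Ew'=O(u)$.

Such a state exists. When $\mathbb Ew'$ is small, one update takes it to at most $(1-\psi/2)\mathbb Ew'+\psi(u+\epsilon+\mu)$. The distributions with the given first marginal and $\mathbb Ew'\le2(u+\epsilon+\mu)$ therefore form an invariant compact convex set, and Schauder's theorem applies. This proves Theorem 2. ∎

**Standing or simple standing is stable when $t_-<t<h$.** From $h=\theta(1-2h+m_2)$ we get $t_-/(1+t_-)=(h-m_2)/(1-h)$. Since $m_2\le\psi h$,

$$F^C_1\le\frac{(1-\psi)h}{2-\psi}<\frac{h-m_2}{1-h}<\tau.$$

So $i=1$ satisfies its condition in (6). Since $F$ is strictly increasing and $h>0$, we have $F^D_1<F^D_0$. Hence $F^D_0>\tau$ or $F^D_1<\tau$, and at least one value of $j$ satisfies its condition.

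Together with S2, this reduces Theorem 1 to the next lemma.

## S5 Why there is exactly one critical rate

**Lemma 5.** *There is $\psi_c\in(0.455,0.457)$ such that $h-t_-$ has the sign of $\psi-\psi_c$.*

*Proof.* Put $p=1/\psi$ and $A_n=p^n-(p-1)^n$. By (8),

$$A_nm_{n-1}=\int(1-w)^nd\nu\qquad(n\ge2).\tag{14}$$

The first three equations are

$$\begin{aligned}m_2&=(2p+1)h-1,\\ m_3&=1-3h-(3p^2-3p-2)m_2,\\ m_4&=(A_4+4)m_3-1+4h-6m_2.\end{aligned}\tag{15}$$

Define $k>0$ by $k(1+k)=\theta(1-k)$. Then $k$ increases with $\psi$, and $\psi=2k(1+k)/(1+k^2)$. By (4) and $h=\theta(1-2h+m_2)$, the three quantities

$$h-t_-,\qquad h-k,\qquad m_2(1+h)-2h^2$$

have the same sign.

*Step 1: $h>k$ if $\theta\ge2/5$.* By the Cauchy–Schwarz inequality, $\int(1-w)^3d\nu\ge(h/\theta)^2/(1-h)$. Since $A_3=(3+\theta^2)/(4\theta^2)$, this gives

$$m_2\ge\frac{4h^2}{(3+\theta^2)(1-h)}.$$

So $h\le k$ would imply $h\le(1+\theta^2)/(5+\theta^2)$. Jensen's inequality gives $h\ge\theta(1-h)^2$, and together these yield $16\theta\le(1+\theta^2)(5+\theta^2)$. This fails at $\theta=2/5$ and at $\theta=1$, and by convexity it fails in between.

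*Step 2: locating the zeros of $h-k$.* Now let $\theta\le2/5$, so that $p\ge7/4$ and $k<1/4$. Let $k_2,k_3,k_4$ be the values that (15) assigns to $m_2,m_3,m_4$ when $h$ is replaced by $k$:

$$k_2=\frac{2k^2}{1+k},\qquad k_3=\frac{-1+6k-4k^2+6k^3+5k^4}{2(1+k)^3},\qquad k_4=(A_4+4)k_3-1+4k-6k_2.$$

Since $3p^2-3p-2>0$, each of $m_2-k_2$, $k_3-m_3$ and $k_4-m_4$ is a positive multiple of $h-k$.

If $h\ge k$, then $m_2/h\ge k_2/k$, and so $k_3\ge m_3\ge m_2^2/h\ge k_2^2/k$. This means

$$-1+6k-4k^2-2k^3-3k^4\ge0.$$

If $h\le k$, then $k_3\le m_3\le\psi m_2\le\psi k_2$. This means

$$-1+6k-5k^2+4k^3-23k^4-18k^5-3k^6\le0.$$

Both polynomials increase on $[0,1/4]$. The first is negative at 0.195, and the second is positive at 0.205. So $h<k$ for $k\le0.195$, and $h>k$ for $k\ge0.205$.

*Step 3: uniqueness.* Let $0.195\le k\le0.205$, so that $2.109<p<2.228$. Divide (14) by $A_n$ and read it as a linear fixed-point equation for $(m_1,m_2,\dots)\in\ell^\infty$. Since $A_n=n\int_0^1(p-x)^{n-1}dx$, row $n$ has norm $(2^n-1)/A_n\le(2/p)^{n-1}$. The system is a contraction that depends smoothly on $p$, so its solution is differentiable in $\ell^\infty$.

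Let $\Lambda=\sup_n|dm_n/dp|$ at a point where $h=k$. We have $dA_n/dp\le nA_n/p$, and $nm_{n-1}\le n\psi^{n-3}m_2\le3m_2$ for $n\ge3$. Differentiating (14) and the first line of (15) gives

$$\Big|\frac{dm_{n-1}}{dp}\Big|\le\frac{4\Lambda}{p^2}+\frac{3m_2}p\quad(n\ge3),\qquad\Big|\frac{dh}{dp}\Big|\le\frac{\Lambda+2h}{2p+1}.$$

Since $m_2=k_2<0.07$, it follows that $\Lambda\le\max\{h/p,\ 3pm_2/(p^2-4)\}<1$.

On our interval, the explicit formulas give

$$\Big|\frac{dp}{dk}\Big|<12.5,\quad A_4+4>22.2,\quad0<\frac{dA_4}{dp}<36.9,\quad0<k_3<0.036,\quad\frac{dk_3}{dk}>1.4,\quad\frac{dk_2}{dk}<\frac23.$$

Hence $dk_4/dk>22.2\cdot1.4-36.9\cdot12.5\cdot0.036>14$, whereas $|dm_4/dk|<12.5$ wherever $h=k$. So $k_4-m_4$ has positive derivative at each of its zeros, and it has exactly one.

*Step 4: the value.* At $k=0.1974$ we have $k_4<0.005$ and $k_2^3/k^2>0.007$. This excludes $h\ge k$, which would imply $k_4\ge m_4\ge m_2^3/h^2\ge k_2^3/k^2$.

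At $k=0.198$ we have $k_4>0.020$ and $\psi^2k_2<0.014$. This excludes $h\le k$, which would imply $k_4\le m_4\le\psi^2k_2$.

Both values of $k$ correspond to observation rates in $(0.455,0.457)$. ∎

This completes the proof of Theorem 1.

## S6 Why generosity does not help

We prove Theorem 3. Suppose that a strategy is stable and $\psi\le2/5$. By Section 2.3 and Lemma 2, we have $\kappa>0$, $\lambda>0$, $\rho>0$ and $0<h\le1/4$. Put

$$\ell=\lambda-\delta,\qquad H=\frac{h(2-\psi\rho)}\psi\ge4h,\qquad K=\frac{2-\psi\rho}{1+\rho-\psi\rho}\ge1+\frac{1-\rho}2.$$

Image scoring has $q\le\mathbb Ew'\le q+\epsilon+\mu$. Give it the action rule $(0,\,q/\mathbb Ew')$, so that $q'=q$. By (2), stability requires

$$\frac{\mathbb E[w'w]}{\mathbb Ew'}<\frac{\mathbb Ew^2}u.\tag{16}$$

By (7), $m'_0=\sigma+\hat\epsilon+\hat\mu$ and $m'_1=\psi S/(1+\rho-\psi\rho)$. The limit of (16) is therefore

$$K\lambda S\le H\big[\sigma\lambda+e-(1-\lambda)\hat\mu\big].$$

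We have $\lambda S=\sigma\int z^2d\nu+\sigma\ell\int wz\,d\nu$. Also, (8) and $m_2\ge h^2$ give

$$\sigma\lambda+e=\rho+\sigma\ell h-\Gamma,\qquad\rho H=Q_2\le\sigma\!\int\! z^2d\nu+h\Gamma.\tag{17}$$

Substituting, we obtain

$$(K-1)\lambda S+\sigma\ell\Big(\int wz\,d\nu-hH\Big)+\Gamma(H-h)+H(1-\lambda)\hat\mu\le0.\tag{18}$$

Only the second term can be negative.

**Case $\ell<0$.** Since $\kappa>0$, we have $\gamma\ge-\ell>0$. The second term of (18) is at least $-\gamma h$, and the third is at least $\frac34\gamma\cdot3h$. This is a contradiction.

**Case $\ell=0$.** Now (18) forces $\rho=1$, $\gamma=0$ and $(1-\lambda)\hat\mu=0$. If $\lambda<1$, then $e=1-\sigma\lambda>0$, and so $\hat\mu>0$ because $\epsilon/\mu$ is fixed. Hence $\lambda=\delta=1$. It follows that $h=\sigma\theta$ and $\hat\epsilon\le1-\sigma$.

Apply Lemma 4 to the image scorer with $f(w)=w/(2-\psi)-h$, for which $f-Lf=\psi(w-h)$. Since $T^0_C\le x$, we have $I_{CB}<0$. Since $T^0_D\ge\psi+(1-2\psi)x$, we have $I_{DB}>0$ and

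$$I_{DG}>\sigma(1-h)(\theta-h)-\frac{(1-\sigma)h}{2-\psi}=(1-\sigma)h\Big(1-h-\frac1{2-\psi}\Big)\ge0.$$

Image scoring has $\rho'_{CB}=1$ and $\rho'_{DB}=\rho'_{DG}=0$. The resident differs in at least one of these entries, since otherwise $\kappa=0$. So $\xi(w-h)/u^2$ has a positive limit. Since $\xi(1)=O(u^2)$, the same holds with $h$ replaced by $\mathbb Ew^2/u$. This contradicts (16).

**Case $\ell>0$.** Write $z=\lambda(1-W)$ with $W=\ell w/\lambda$, and put

$$M=\int W\,d\nu\le\frac14,\qquad R=\frac1M\int W^2d\nu,\qquad Y=\int(1-W)^2d\nu=1-M(2-R).$$

Let $\eta=\sigma\lambda/\rho$. Then $\eta Y\le\eta(1-M)=S/\rho\le1$, and so $\eta M\le1/3$. Inequality (18) implies

$$(K-1)(1-M)+M\Big(1-R-\frac H\lambda\Big)+\frac{\Gamma(H-h)}{\sigma\lambda^2}\le0.\tag{19}$$

In particular, $H/\lambda\ge1-R$.

Next insert into (19) the bound $H/\lambda\le\eta Y+\eta h\Gamma/(\sigma\lambda^2)$ from (17). The terms containing $\Gamma$ have a nonnegative sum, since $\eta Mh\le H-h$. Moreover, $\eta\rho\le1$ gives

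$$M(\eta-1)Y\le M(1-\rho)\eta Y\le M(1-\rho)\le(K-1)(1-M).$$

What remains of (19) is $Y\ge1-R$, that is,

$$M(2-R)\le R.\tag{20}$$

Put $\omega=Q_3/(\lambda Q_2)$. By (8),

$$R=\frac{\ell\psi(2-\psi\rho)}{3-3\psi\rho+\psi^2\rho^2}\,\omega,\qquad M=\frac{\ell\psi}{2-\psi\rho}\cdot\frac H\lambda.$$

The function $(2-x)/(3-3x+x^2)$ increases on $[0,1]$, and $(2-x)^2\le\frac43(3-3x+x^2)$. Using $H/\lambda\ge1-R$ and then (20), we get

$$R\le\frac{16}{49}\,\omega,\qquad M\ge\frac{3R(1-R)}{4\omega},\qquad(1-R)(2-R)\le\frac43\,\omega.\tag{21}$$

It remains to bound $\omega$. Let $w_{\max}$ be the largest point in the support of $\nu$. Taking $n$th roots in (8) gives $w_{\max}\le\psi\max\{\lambda,\gamma w_{\max}\}$, so $w_{\max}\le\psi\lambda$. Jensen's inequality gives $\int W(1-W)^2d\nu\ge M(1-R)^2$. Comparing the two parts of $Q_3$ with those of $Q_2$, we find

$$\omega\le\max\{\psi,\ 1-M(1-R)^2/Y\}\le1.\tag{22}$$

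With $\omega\le1$, (21) gives $0.24<R<1/3$ and

$$M\big[10(1-R)^2+2-R\big]\ge\tfrac34\big(12R-33R^2+31R^3-10R^4\big).$$

The right side is concave on $[0.24,1/3]$ and exceeds 1 at both ends. Hence $M(1-R)^2>Y/10$, and (22) improves to $\omega\le0.9$.

Now (21) requires both $R<0.294$ and $(1-R)(2-R)\le1.2$. This is impossible, since $0.706\cdot1.706>1.2$. ∎

## S7 Execution errors

We prove Theorem 4. A deterministic conditional cooperator now defects with probability $\zeta+(1-\zeta)y$, where $\zeta=O(u)$. Let $\hat\zeta=\lim\zeta/u$.

Equation (2) holds with $\sigma=1-\zeta$. In the proof of Lemma 1, the additional defections meet recipients with $(y,y')\to(0,0)$. They add $\psi\hat\zeta\lambda'f(\psi\lambda)$ to the right side of (7). So (8) holds with $\hat\zeta\lambda$ added to $S$ and $\hat\zeta\lambda^n$ added to $Q_n$.

The proof of Lemma 2 is unchanged, so a stable strategy has $\lambda=\rho=1$. As in S2, $\gamma=1$ would give $S\le h$, $\delta=0$ and $h=\theta S<S$. If $\delta=1$, AllC invades. Hence $\gamma=\delta=0$, $h=e+\hat\zeta$ and $\hat\zeta=\varphi h$. Equation (14) becomes

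$$A_nm_{n-1}=\varphi h+\int(1-w)^nd\nu.\tag{23}$$

Image scoring has $m'_0=1+h$ and $m'_1=\theta(1-h+\varphi h)$. Resisting both it and AllC therefore requires $\theta(1-h+\varphi h)\le h(1+h)$. By (23) with $n=2$, this is equivalent to

$$m_2(1+h)\ge(2-\varphi)h^2.$$

As $\psi\to0$ we have $h\le\theta\to0$, so (23) gives $A_2h\to1$ and $A_3m_2\to1$. Thus $m_2/h^2\to\lim A_2^2/A_3=4/3$. If $\varphi<2/3$, the requirement fails for all small $\psi$. ∎
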